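# Hybrid-Feedback Learning over Arbitrary Markov Channels: The Minimax Regret Exponent of Restless Bandits Is 5/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless panoramic scene delivery, a server observes the prediction outcome of every candidate portion and the transmission outcome of the portion it sent. Optimal learning is understood when these outcomes are i.i.d., but measured outcomes are correlated over an unknown time scale. We model them by Markov chains and compete with the optimal policy that knows the chains. The model contains the restless Markov bandit, whose known regret bounds grow with mixing times, diameters or similar quantities. We show that no such quantity is needed. For $N$ portions and arbitrary chains on $S$ states, we give an algorithm with regret $\mathrm{poly}(N,S)\,T^{5/8}\log^4T$ over $T$ timeslots. We also prove that every algorithm has regret $\Omega(T^{5/8})$ on some instance with two portions and $O(\log T)$ states. Hence $5/8$ is the optimal exponent among bounds polynomial in the size of the problem. A $\sqrt T$ rate is already impossible with two portions and six states.

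## I. Introduction

An edge server that streams an interactive panoramic scene sends only a portion of it in each timeslot. Delivery succeeds if the portion covers the user's viewport and its packets arrive in time. Wu, Steiger, Li and Srikant [1] observed that coverage can afterwards be computed for every portion, whereas the transmission outcome is known only for the portion sent. They called this 2/F/B feedback and gave an asymptotically optimal algorithm for i.i.d. outcomes.

Their testbed also shows where that theory stops. Transmission outcomes remain correlated fifty timeslots apart. A sliding window nearly halves the regret when its length is right and increases the regret when it is badly chosen. The time scale needed to choose it is not known before deployment.

Under temporal dependence the best fixed portion is a weak benchmark. On two symmetric, slowly changing on/off channels, either fixed choice earns $1/2$ per timeslot, while switching after each failure earns almost $3/4$ [4]. The natural benchmark is the optimal policy that knows the dynamics. For Markov dynamics, this is the restless Markov bandit problem of Ortner, Ryabko, Auer and Munos [4]. Existing guarantees for it become vacuous when a chain is slow or has a rarely visited state. We ask whether one can learn with no assumption on the chains, and at what rate.

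Our contributions are as follows.

1. We prove an $\Omega(T^{5/8})$ lower bound (Theorem 1). It holds even when one portion has a constant reward and the other is driven by an irreducible aperiodic chain with $O(\log T)$ states.
2. We design an algorithm, ProbePort, whose regret is $O((NS)^9T^{5/8}\log^4T)$ for all chains (Theorem 2). The chains may be periodic, reducible or arbitrarily slow, and the algorithm takes no time scale as input.
3. We show that being told the states of all chains once is worth at most $160SN^6$ in total reward, whatever the chains and the horizon (Lemma 1). This bound replaces the mixing, span and diameter assumptions of earlier work.

*Note on Notation:* We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$. The squared Hellinger distance is $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le2$. Recall that $H$ is a metric and cannot increase under data processing. Also, $H^2$ is subadditive over independent coordinates and is at most the KL divergence.

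## II. Related Work

### A. Portion Selection

Chen et al. [2] and Gupta et al. [3] treat prediction and transmission as two bandit signals. Wu et al. [1] use full information on prediction. All three analyses assume i.i.d. outcomes.

### B. Restless Markov Bandits

Logarithmic regret is attainable against the best fixed arm [5], [6]. Recent work also uses restricted benchmarks, such as the myopic policy [7] or policies that never switch [8].

Against the optimal policy, Ortner et al. [4] obtain $\tilde O(\sqrt T)$ regret multiplied by the product of the diameters of the chains. They prove a $\sqrt T$ lower bound and ask whether the dependence on the diameters is necessary. Jung et al. [9] give Bayesian $\sqrt T$ bounds under a known mixing time and a bounded span. Wang et al. [10] obtain $\tilde O(T^{2/3})$ for birth–death chains, with a factor polynomial in the problem size, the inverse spectral gap and the inverse of the smallest stationary probability. They also use their analysis to reduce the exponential factors in the earlier bounds.

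To our knowledge, no earlier sublinear bound is uniform over all chains. Our results show that the dependence on the chains can be removed entirely, and that removing it changes the exponent from $1/2$ to $5/8$.

### C. Techniques

We use likelihood confidence sets as in [11] and trade regret against Hellinger information as in [12]. Other standard tools are Hellinger subadditivity [13], the elliptical potential argument [14], coupling by random maps [15], and the Dmitriev–Dynkin eigenvalue inequality [16], [17]. The idea that a drifting reward level can hide a gap between two options that are costly to compare appears in [18].

## III. System Model

### A. Online Learning under Markov 2/F/B Feedback

There are $N\ge2$ portions and independent Markov chains $C_0,\dots,C_N$ on $[S]$, each starting in state $1$ at time $0$. Their transition matrices form the unknown *model* $P=(P_0,\dots,P_N)$. These are arbitrary stochastic matrices. Every chain moves in every timeslot, whatever the server does. Chain $0$ describes head motion, and chain $i\ge1$ describes the transmission of portion $i$.

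In timeslot $t$ the server selects $i(t)\in[N]$. It then observes $C_0(t)$ and $C_{i(t)}(t)$ and earns $r_{i(t)}(C_0(t),C_{i(t)}(t))$. The functions $r_i$ are known and take values in $[0,1]$. The product of a prediction outcome and a transmission outcome used in [1] is one such reward. When chain $0$ is constant, the model is the restless Markov bandit.

The *information state* $h=(s_i,u_i)_{i=0}^N$ lists the last observed state $s_i$ of each chain and the time $u_i$ of that observation. Given the server's history, the chains are independent and chain $i$ runs from $s_i$ at time $u_i$. We interpret conditional expectations under any model $Q$ in this way, so they are defined even on histories of $Q$-probability zero.

Let $G^\pi_{a,b}$ be the reward of policy $\pi$ in timeslots $a+1,\dots,b$. Let $W^Q_{a,b}(h)$ be its largest expectation under $Q$ from information state $h$ at time $a$. Let $U^Q_{a,b}(\mathbf x)$ be the same value when the server knows that $\mathbf C(a)=\mathbf x$. With $h_0$ the initial information state, the regret is
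$$R(T)=W^P_{0,T}(h_0)-\mathbb E\big[G^{\rm algorithm}_{0,T}\big].$$

### B. The Value of Knowing All States

**Lemma 1.** Let $\Gamma=160SN^6$. For every model $Q$, all $a\le b\le T$ and every information state $h$ at time $a$,
$$0\le \mathbb E_Q\big[U^Q_{a,b}(\mathbf C(a))\mid h\big]-W^Q_{a,b}(h)\le\Gamma .$$

The proof is in Appendix A. We record two consequences for $a\le a'\le b$, omitting the model. First,
$$U_{a,a'}(\mathbf x)-\Gamma\le U_{a,b}(\mathbf x)-\mathbb E\big[U_{a',b}(\mathbf C(a'))\mid \mathbf C(a)=\mathbf x\big]\le U_{a,a'}(\mathbf x).\tag{1}$$
The right inequality holds because revealing $\mathbf C(a')$ can only help. For the left one, play optimally for the interval $(a,a']$ and then apply Lemma 1.

Second, define the *loss* of a policy on $(a,a']$, given its history $\mathcal H_a$, as the middle term in
$$0\le W_{a,b}(h_a)-\mathbb E\big[G^\pi_{a,a'}+W_{a',b}(h_{a'})\mid\mathcal H_a\big]\le a'-a+\Gamma .\tag{2}$$
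The right inequality follows from $W_{a,b}(h_a)\le a'-a+\mathbb E[U_{a',b}(\mathbf C(a'))\mid h_a]$ and Lemma 1. Expected losses over consecutive intervals add up to the regret of the policy. In particular, one arbitrary selection costs at most $2\Gamma$.

### C. Discussion and Limitation

An unknown initial distribution is covered by adding a start state. An unknown success probability in each state is covered by including the observed binary outcome in the state. The model does assume that the chains are independent and that a selected chain reveals its state.

Our benchmark is the optimal reward over the same horizon. The benchmark in [4] is $T$ times the optimal long-run average. No uniform bound is possible for that benchmark, even for a server that knows $P$, because the chains may stay in unrewarding initial states for much longer than $T$.

## IV. Algorithm Design

Let $k=\lceil T^{1/8}\rceil$ and divide time into *blocks* of $k^3+1$ timeslots. Leftover timeslots are played arbitrarily.

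### A. Plausible Models

Let $\mathcal C_1$ be the set of models whose entries are multiples of $T^{-4}$, and let $\beta=\log(2T|\mathcal C_1|)$. Observing chain $i$ in state $y$, when it was last observed $n$ timeslots earlier in state $s$, has likelihood $Q_i^n(s,y)$. The likelihood of $Q$ is the product of these factors over all observations so far.

### B. Block Policy

Fix a block $(t_0,b]$ and the information state $h$ at time $t_0$. A *block policy* $\pi$ is a random draw from the finitely many deterministic policies for the block. Its *record* consists of the draw and the observations. Write $\mathbb Q^\pi$ for the law of the record under $Q$, and put
$$\mathrm{Reg}_Q(\pi)=W^Q_{t_0,b}(h)-\mathbb E_Q\big[G^\pi_{t_0,b}\mid h\big].$$
ProbePort considers the policies that are nearly optimal for some plausible model. Among them, it plays the one that best distinguishes that model from another plausible one.

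**Algorithm 1 (ProbePort).** For each block $m=1,2,\dots$:

1. Choose $Q,Q'\in\mathcal C_m$ and a block policy $\pi$ with $\mathrm{Reg}_Q(\pi)\le\Gamma$ so as to maximize $H^2(\mathbb Q^\pi,\mathbb Q'^\pi)$. Call the maximum $\omega_m$.
2. Run $\pi$ during the block.
3. Let $\mathcal C_{m+1}$ consist of the models in $\mathcal C_m$ whose likelihood is at least $e^{-\beta}$ times the largest likelihood in $\mathcal C_m$.

For each pair $Q,Q'$, step 1 is a finite linear program, so the maximum is attained. The algorithm is not computationally efficient. Our results concern the statistical cost of learning.

## V. Performance Analysis

We first prove the lower bound and then show that ProbePort attains its exponent.

### A. Regret Lower Bound

**Theorem 1 (Lower bound).** Let $N=2$, let chain $0$ be constant, and let $T$ be sufficiently large.

(a) There are reward functions and two models with $S=O(\log T)$ such that every algorithm has $R(T)=\Omega(T^{5/8})$ on one of them. Portion 1 has a constant reward, and the chain of portion 2 is irreducible and aperiodic.

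(b) There are reward functions and two models with $S=6$ such that every algorithm has $R(T)=\Omega(T^{4/7})$ on one of them.

The proof uses a game played in rounds. There is one good class $\mathsf g$ and two bad classes $\mathsf b_0,\mathsf b_1$, listed in this order. Fix a large integer $n$, a small absolute constant $\kappa>0$, $\epsilon=\kappa n^{-3}$, and an unknown sign $\theta\in\{\pm1\}$. The class $z_j$ starts from $z_0=\mathsf g$ and moves from round $j$ to round $j+1$ by
$$M_j=I+\frac Bn-\theta(-1)^j\epsilon E,\qquad B=\begin{pmatrix}-1&1&0\\1&-2&1\\1&1&-2\end{pmatrix},\quad E=\begin{pmatrix}0&0&0\\0&0&0\\1&0&-1\end{pmatrix}.$$
In each round $j\in[K]$, the player either skips or *probes*. A probe reveals $z_j$ and gains $v(z_j)$, where
$$v=(2n-1,\,-2,\,-3-\mu),\qquad \mu=1-3/n .$$
Call round $j$ *favorable* if $\theta(-1)^j=1$. The *reference strategy* knows $\theta$. It probes every favorable round, and it probes an unfavorable round exactly when the preceding class was $\mathsf g$.

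**Lemma 2.** Let $n^7/4\le K\le n^7$. For every randomized strategy that does not know $\theta$, there is a sign $\theta$ under which its expected gain is $\Omega(n^5)$ below that of the reference strategy.

The proof is in Appendix C.

*Proof of Theorem 1.* Portion 1 always pays $1/2$, and we measure gains relative to it.

For (b), take $n=\lceil T^{1/7}\rceil$ and $K=T$, with one round per timeslot. The state of portion 2 is the class together with the parity of the round. Its reward is $1/2+v(z)/(4n)$. Lemma 2 gives regret $\Omega(n^4)$.

For (a), take $n=\lceil T^{1/8}\rceil$, $K=\lfloor T/(2n)\rfloor$ and $m=\lceil c_1\log T\rceil$, where $c_1$ is a large constant. Each round has $m$ *quiet* stages followed by $m$ *paying* stages. A clock starts at the first stage of round $0$ and advances one stage with probability $m/n$ in each timeslot. The paying stages of a round therefore last $n$ timeslots on average. When the clock enters round $j+1$, the class moves by $M_j$.

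The state of portion 2 is the class together with the clock modulo $4m$. This is a time-homogeneous, irreducible and aperiodic chain with $12m$ states. In a bad class $z$ the reward is $1/2+v(z)/8$. In class $\mathsf g$ the reward is $1/2$ in quiet stages and $1/2+v(\mathsf g)/(8n)$ in paying stages.

The time at which round $K$ ends has mean $T+O(n)$ and variance $O(Kn^2)$. We may therefore count gains over rounds $1,\dots,K$ instead of timeslots $1,\dots,T$, with an expected error $O(n^{9/2})$. Any algorithm is extended by selecting portion 1 after time $T$.

An algorithm defines a strategy in the game, which probes round $j$ if portion 2 is selected during that round. The clock is independent of the classes and serves as private randomness. A probed bad round gains at most $v(z_j)/8$. At the first selection in a good round, the expected number of remaining paying timeslots is at most $n$, so the expected gain is at most $v(\mathsf g)/8$. Thus the algorithm gains at most one eighth of what the strategy gains, in expectation.

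Conversely, a server that knows $\theta$ can implement the reference strategy. On seeing $\mathsf g$, it stays with portion 2 until it sees a bad class. On seeing a bad class, it waits until the expected clock position is the middle of the quiet stages of the next round to be probed. That round is one or two rounds ahead, so the number of advances is binomial with mean at most $5m$. By the Chernoff bound, the selection misses those quiet stages with probability at most $T^{-3}$ when $c_1$ is large. Up to $O(1)$, this server gains one eighth of what the reference strategy gains.

Lemma 2 now gives $R(T)\ge\Omega(n^5)-O(n^{9/2})=\Omega(T^{5/8})$. ∎

### B. Regret Upper Bound of ProbePort

**Theorem 2 (Upper bound).** For every model, all reward functions and every $T\ge2$, ProbePort satisfies
$$R(T)\lesssim (NS)^9\,T^{5/8}\log^4T .$$

For a given block and starting information state, define
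$$\omega(P,Q)=\max\big\{H^2(\mathbb P^\pi,\mathbb Q^\pi):\ \mathrm{Reg}_P(\pi)\wedge \mathrm{Reg}_Q(\pi)\le\Gamma\big\}.$$
The first lemma below says that two models share their good policies unless some good policy tells them apart. The second says that plausible models cannot often be told apart. They are proved in Appendices D and E. Both assume $k\ge k_0\sqrt\Gamma$ for a large absolute constant $k_0$.

**Lemma 3.** For any models $P,Q$ and any block policy $\pi'$ with $\mathrm{Reg}_Q(\pi')\le\Gamma$,
$$\mathrm{Reg}_P(\pi')\lesssim N\Gamma+N(N+S)\,k^5\,\omega(P,Q).$$

**Lemma 4.** Suppose $P\in\mathcal C_1$. With probability at least $1-1/T$, $P\in\mathcal C_m$ for all $m$. Moreover, $\mathbb E\sum_m\omega_m\lesssim N^2S^8\log^4T$.

*Proof of Theorem 2.* If $k<k_0\sqrt\Gamma$, then $R(T)\le T\lesssim\Gamma^{3/2}T^{5/8}$, which suffices. Otherwise $N,S\le T$. Rounding $P$ to a model in $\mathcal C_1$ then changes the law of all trajectories by $O(1/T)$ in total variation, and hence changes the regret by $O(1)$. We may thus assume $P\in\mathcal C_1$.

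In a block $(t_0,b]$, the benchmark policy earns at most $\mathbb E\,U^P_{t_0,b}(\mathbf C(t_0))$. The law of $\mathbf C(t_0)$ does not depend on the policy. By Lemma 1, this amount is therefore at most $\mathbb E\,W^P_{t_0,b}(h)+\Gamma$, where $h$ is the information state of ProbePort.

When $P\in\mathcal C_m$, the model $Q$ chosen in step 1 satisfies $\omega(P,Q)\le\omega_m$. Blocks with $P\notin\mathcal C_m$ contribute at most $1$ in expectation. Lemma 3 gives
$$R(T)\lesssim k^3+\frac{N\Gamma\,T}{k^3}+N(N+S)\,k^5\,\mathbb E\sum_m\omega_m ,$$
and Lemma 4 completes the proof. ∎

**Corollary 1.** The infimum of the exponents $\alpha$ for which some algorithm guarantees $R(T)\le\mathrm{poly}(N,S)\,T^\alpha$ on all instances is $5/8$. If $N$ and $S$ are at most polylogarithmic in $T$, and $S$ is at least a large constant times $\log T$, the minimax regret is $\tilde\Theta(T^{5/8})$. Both statements hold with or without chain $0$.

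This follows from the two theorems, after padding the instances of Theorem 1(a) with constant portions and unused states.

**Remark 1.** The two proofs use the same scales. In the lower bound, the reward level changes about every $n^2$ timeslots, and the two competing schedules look at the chain alternately about $n$ times during that period. The upper bound cuts a block into segments of $k^2$ timeslots and follows two policies jointly for about $k$ alternations in each segment.

## VI. Conclusion and Future Work

A server can compete with the optimal policy for unknown Markov dynamics without any assumption on how those dynamics mix. Among guarantees polynomial in the problem size, the best exponent is $5/8$.

Three questions remain open. When $N$ and $S\ge6$ are fixed and the constant may depend on them arbitrarily, our results only place the exponent in $[4/7,5/8]$. The powers of $N$ and $S$ in Theorem 2 have not been optimized. Finally, the analysis does not cover hidden states or dependent chains.

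## Appendix A: Proof of Lemma 1

The left inequality is immediate. Fix the model, let $\gamma$ be the largest value of the difference over all $a,b,h$, and fix a triple attaining it. Put $w=16SN^5$ and $c=a+(4N+1)w$, so that $c-a\le\Gamma/2$. We may assume $b>c$.

Write $C_i(t)=\Phi_{i,t}(C_i(t-1))$, where the values $\Phi_{i,t}(s)\sim Q_i(s,\cdot)$ are independent over $i,t,s$. Give the server private randomness, and let each observation of a chain reveal all its maps up to the current time. Unrevealed maps remain independent with their original laws. The dynamic programming recursion, and therefore $W$, is unchanged.

*The simulation.* Let $\pi$ be a deterministic policy that is told $\mathbf C(a)$ and attains $U_{a,b}$. The server draws $t$ uniformly from $\{a+1,\dots,a+4Nw\}$. It selects portion 1 up to time $t$, and portions $1,\dots,N$ in the next $N$ timeslots. It then knows $\mathbf C(a)$ and all maps up to time $t$.

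The server simulates $\pi$ from time $a$ on virtual chains with $\tilde{\mathbf C}(a)=\mathbf C(a)$. Each virtual map is fixed when $\pi$ first needs it. If $\pi$ selects $i$ in a timeslot $u\in(t,t+N]$, the virtual maps of chain $i$ at times in $(t,u]$ are private independent copies, and we call $i$ *altered*. All other virtual maps are the real ones. From timeslot $t+N+1$ on, the server selects what $\pi$ selects, which reveals the maps it needs. Each virtual map is fresh when it is fixed. Hence, for every value of $t$, the virtual run has the law of a real run of $\pi$.

Let $l_i$ be the last timeslot up to $c$ in which the simulated policy selects $i$. Let $\mathcal S$ be the event that every altered $i$ satisfies $l_i>t+N$ and $\tilde C_i(l_i)=C_i(l_i)$. The server knows at time $c$ whether $\mathcal S$ holds. On $\mathcal S$, the real and virtual chains agree from time $c$ on, and the server keeps following $\pi$. Otherwise it plays optimally from its own information state. Writing $\tilde G$ for the virtual reward in $(c,b]$, we obtain
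$$\mathbb E[U_{a,b}(\mathbf C(a))\mid h]\le c-a+\mathbb E[1_{\mathcal S}\tilde G]+\mathbb E[1_{\mathcal S^c}U_{c,b}(\tilde{\mathbf C}(c))],$$
$$W_{a,b}(h)\ge \mathbb E[1_{\mathcal S}\tilde G]+\mathbb E[1_{\mathcal S^c}U_{c,b}(\mathbf C(c))]-\gamma\Pr(\mathcal S^c).$$
The vectors $\tilde{\mathbf C}(c)$ and $\mathbf C(c)$ have the same law and agree on $\mathcal S$, so the two terms containing $U_{c,b}$ are equal. Thus $\gamma\le\Gamma/2+\gamma\Pr(\mathcal S^c)$. It remains to show $\Pr(\mathcal S^c)\le1/2$.

*The failure probability.* For $i,d\in[N]$, consider the branch from $C_i(t)$ that uses private maps for $d$ steps and real maps afterwards. The event $\mathcal S$ holds if no $l_i$ lies in $(t,t+w]$ and every branch agrees with its real chain at time $t+w$.

The law of the virtual run does not depend on $t$. The first condition therefore fails with probability at most $Nw/(4Nw)=1/4$.

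For the second, fix $i$. Let $q(x)$ be the probability that two independent copies of chain $i$ started at $x$ disagree at all times in $[N,w]$. A branch and its real chain are independent until their first agreement at a time at least $t+d$, and they agree afterwards. So the branch fails with probability at most $\mathbb E\,q(C_i(t))$.

Let $\nu_u$ be the law of $C_i(u)$ given $h$, and run two independent copies from $h$. Call $u$ *final* if the copies agree at $u$ and disagree throughout $[u+N,u+w]$. This has probability $\sum_x\nu_u(x)^2q(x)$. Among any $w$ consecutive times, at most $N$ are final. Averaging over $t$ and applying the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\,q(C_i(t))\big)^2\le S\,\mathbb E\sum_x\nu_t(x)^2q(x)\le \frac{SN}{w}=\frac1{16N^4}.$$
A union bound over the $N^2$ branches shows that the second condition fails with probability at most $1/4$. ∎

## Appendix B: Change of Measure

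The following inequalities are variants of those in [12], [13].

**Lemma 5.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, with one-step conditional laws $p_t,q_t$ for $t\le n$. Put $\Xi=\sum_tH^2(p_t,q_t)$ and $H^2=H^2(\mathbb P,\mathbb Q)$. Let $|X|\le A\le\lambda$.

(a) $|\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X|\le\mathbb E_{\mathbb P}X^2/\lambda+2\lambda H^2$. In particular, if $X\ge0$, then $\mathbb E_{\mathbb Q}X\le2\mathbb E_{\mathbb P}X+2AH^2$.

(b) $\frac16\mathbb E_{\mathbb P}[\Xi\wedge1]\le H^2\le36\,\mathbb E_{\mathbb P}[\Xi\wedge1]$.

(c) $|\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X|\le\mathbb E_{\mathbb P}X^2/\lambda+O\big(\mathbb E_{\mathbb P}[(\lambda\Xi)\wedge A]\big)$.

*Proof.* (a) Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz, the difference is at most $2H\sqrt{\mathbb E_{\mathbb P}X^2}+AH^2$. The AM–GM inequality gives the claim, and $\lambda=A$ gives the special case.

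(b) Work under $\mathbb P$. Let $Y_t$ be the square root of the likelihood ratio $\mathbb Q/\mathbb P$ of the first $t$ steps. Put $H_t^2=H^2(p_t,q_t)$ and $\Xi_t=\sum_{u\le t}H_u^2$. The conditional mean of $Y_t$ is $Y_{t-1}(1-H_t^2/2)$, so
$$H^2=2-2\mathbb EY_n=\mathbb E\sum_tY_{t-1}H_t^2 .$$
Every stopping time $\tau$ satisfies $\mathbb E(Y_\tau-1)^2\le2-2\mathbb EY_\tau\le H^2$. Consequently $\mathbb E[\Xi\wedge1]\le2H^2+\Pr(\min_tY_t<1/2)\le6H^2$.

For the other direction, let $\tau$ be the first $t$ with $Y_t>6$ or $\Xi_{t+1}>1$, and let $\tau=n$ if there is none. Since $y\le\frac6{25}(y-1)^2$ for $y>6$,
$$H^2\le6\,\mathbb E[\Xi\wedge1]+2\,\mathbb E[Y_\tau1_{\tau<n}]\le6\,\mathbb E[\Xi\wedge1]+12\Pr(\Xi>1)+\tfrac{12}{25}H^2 .$$
Rearranging proves (b).

(c) Let $\tilde{\mathbb Q}$ use $q_t$ while $\Xi_t\le A/\lambda$, and $p_t$ afterwards. By (b), $\lambda H^2(\mathbb P,\tilde{\mathbb Q})\le36\,\mathbb E_{\mathbb P}[(\lambda\Xi)\wedge A]$. Apply (a) to $\mathbb P$ and $\tilde{\mathbb Q}$. The remaining difference satisfies
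$$|\mathbb E_{\tilde{\mathbb Q}}X-\mathbb E_{\mathbb Q}X|\le2A\,\tilde{\mathbb Q}(\lambda\Xi>A)\le4A\,\mathbb P(\lambda\Xi>A)+4AH^2(\mathbb P,\tilde{\mathbb Q}),$$
which is of the required order. ∎

## Appendix C: Proof of Lemma 2

Let $y_j$ indicate a probe in round $j$, with $y_0=1$. Put $f=(2n-1,-2,-3)$ and $\eta=(2n+2)\epsilon$. Then $v=f-\mu1_{\mathsf b_1}$, and direct calculation gives
$$M_jf=\big(2n-3-1/n,\ \ 0,\ \ -\mu-\theta(-1)^j\eta\big).$$
For large $n$, every coordinate of $M_{j-1}M_jf$ is at least $1/2$, since the three coordinates tend to $\infty$, $2$ and $1$.

*The gain.* Up to a last term in $[-1,0]$, the total gain equals
$$\sum_{j=1}^Kf(z_j)-\sum_{j=0}^{K-1}\Big[(1-y_{j+1})f(z_{j+1})+\mu\,y_j1\{z_j=\mathsf b_1\}\Big].$$
The first sum does not depend on the strategy. Condition on the private randomness and on the probes through round $j$, which together determine $y_{j+1}$. The bracket then has the following mean.

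| Round $j$ | Round $j+1$ | Conditional mean |
|---|---|---|
| probe finds $\mathsf b_1$ | skip | $-\theta(-1)^j\eta$ |
| probe finds $\mathsf b_1$ | probe | at least $1/2$ |
| probe finds $\mathsf g$ | skip | at least $1/2$ |
| skip | skip | at least $1/2$ |
| all other cases | | $0$ |

The fourth row uses $M_{j-1}M_jf\ge1/2$. Call an occurrence of the second, third or fourth row a *defect*, and let $D$ count the defects. Let $N_+$ and $N_-$ count the occurrences of the first row with $j$ even and odd, respectively. Thus $N_\theta$ counts the favorable ones.

Let $N^*$ be the number of favorable rounds $j<K$ with $z_j=\mathsf b_1$, so that $N_\theta\le N^*$. From any class, the chain is in $\mathsf b_1$ after $n$ rounds with probability at least $\binom n2n^{-2}(1-3/n)^n$. Hence $\mathbb E_\theta N^*\ge c_0K$ for an absolute constant $c_0\in(0,1)$.

The class cannot move directly from $\mathsf g$ to $\mathsf b_1$. The reference strategy therefore never finds $\mathsf b_1$ in an unfavorable round, and it has $D=0$, $N_{-\theta}=0$ and $N_\theta=N^*$. The shortfall $\mathcal R_\theta$ of any strategy relative to the reference strategy thus satisfies
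$$\mathcal R_\theta+1\ge\tfrac12\mathbb E_\theta D+\eta\,\mathbb E_\theta[N^*-N_\theta]+\eta\,\mathbb E_\theta N_{-\theta}.$$

Suppose that $\mathcal R_\theta+1\le c_0\eta K/4$ for both signs. Then
$$\mathbb E_+N_+\ge\tfrac34c_0K,\qquad \mathbb E_-N_+\le\tfrac14c_0K,\qquad \mathbb E_+D\le\eta K .$$
By Lemma 5(a), the two laws of the player's record have squared Hellinger distance at least $c_0/8$.

*The information.* Apply the chain rule for KL divergence to consecutive probes. Given the private randomness, the gap $g$ to the next probe is determined by the earlier probes. There are three cases.

- A gap of one from $\mathsf g$ or $\mathsf b_0$ contributes zero.
- For a gap of two from a bad class, the part of $M_jM_{j+1}$ that depends on $\theta$ is $\theta(-1)^j\epsilon(BE-EB)/n$. The three transition probabilities are each $\Omega(1/n)$, and they change by $O(\epsilon/n)$. The contribution is $O(\epsilon^2/n)$.
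- Every other gap contains at least $g/3$ defects. Revealing the whole path during the gap bounds its contribution by $O(g\,n\epsilon^2)$.

The total divergence is therefore
$$O\big(K\epsilon^2/n+n\epsilon^2\,\mathbb E_+D\big)=O(\kappa^2+\kappa^3).$$
For small $\kappa$ this is less than $c_0/8$, a contradiction. So one sign has $\mathcal R_\theta+1>c_0\eta K/4=\Omega(n^5)$. ∎

## Appendix D: Proof of Lemma 3

The difficulty is that two good policies may look at a chain at different times. Neither policy then observes the transitions from a look of one to a look of the other. The next lemma shows that few of these transitions matter.

Consider one chain $y_0,\dots,y_\ell$ with fixed $y_0$ and transition matrix $P$ or $Q$. Two observers look at it at times in $[\ell]$. For each observer, whether and when the next look occurs is a function of what that observer has seen. Write $H_n^2(s)=H^2(P^n(s,\cdot),Q^n(s,\cdot))$, and define two random quantities.

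- $\Xi$ is the sum of $H^2_{t'-t}(y_t)$ over all pairs $t<t'$ of consecutive looks by the same observer.
- $M=\sum_s\max_{n\le\ell-t_s}H_n^2(s)$, where $t_s$ is the first time, among $0$ and the looks, at which the state is $s$. States with no such time are omitted.

**Lemma 6 (Two observers).** Let $F,F'\in[-1,1]$ be functions of the observations of the first and second observer, respectively. Let $X=F-F'$ and $k\ge4$. Then
$$|\mathbb E_PX-\mathbb E_QX|\lesssim\frac{\mathbb E_PX^2}{k}+\frac1{k^3}+k^2\,\mathbb E_PM+\mathbb E_P[(k^3\Xi)\wedge1].$$

*Proof.* Merge the two sequences of looks and reveal the states in time order. Apart from the initial step from time $0$, a step $t\to t'$ is of one of two kinds. Either some observer looks at both times, or one observer looks at $t$ and the other at $t'$. Call the second kind a *handover*.

Call a step *calm* if the increments of the $P$-martingales of $F$ and $F'$ have conditional variances summing to at most $1/k$. The length and kind of a step, and whether it is calm, are known at its start. The two martingales have total variance at most $2$. So after any stopping time, the conditional expected number of steps that are not calm is at most $2k$.

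Stop at the start of the first calm handover, or at the end if there is none. Let $\mathcal J$ be the stopped history, and let $\Xi_0$ be the sum of the one-step squared Hellinger distances before stopping. Steps of the first kind contribute at most $\Xi$, and the initial step at most $M$. A handover from state $s$ occurs at or after $t_s$ and contributes at most the term of $M$ indexed by $s$. Conditioning at each $t_s$, the handovers before stopping contribute at most $2k\,\mathbb E_PM$ in expectation. Therefore
$$\mathbb E_P[(k\Xi_0)\wedge1]\le\mathbb E_P[(k\Xi)\wedge1]+3k^2\,\mathbb E_PM .\tag{3}$$

Put $\bar X=\mathbb E_P[X\mid\mathcal J]$ and $\psi=\bar X-\mathbb E_Q[X\mid\mathcal J]$. Then
$$\mathbb E_PX-\mathbb E_QX=(\mathbb E_P\bar X-\mathbb E_Q\bar X)+\mathbb E_Q\psi .$$
By Lemma 5(c) with $\lambda=k$, the first term is at most $\mathbb E_PX^2/k$ plus a constant times (3) in absolute value. By Lemma 5(a) and (b), $\mathbb E_Q|\psi|$ is at most $2\mathbb E_P|\psi|$ plus a constant times (3).

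It remains to bound $\psi$, which vanishes if there is no calm handover. Condition on $\mathcal J$, and suppose by symmetry that the handover $t\to t'$ goes from the first observer to the second.

The first observer has just looked, so all its remaining transitions are counted in $\Xi$. Apply Lemma 5(c) with $\lambda=k^3$ to its looks alone. The conditional means of $F$ under $P$ and $Q$ differ by at most
$$k^{-3}+O\big(\mathbb E_P[(k^3\Xi)\wedge1\mid\mathcal J]\big).\tag{4}$$

For the second observer, let $p,q$ be the two laws of $y_{t'}$. Let $f_P,f_Q$ be the two conditional means of $F'$ given $y_{t'}$. Since the step is calm, $\mathrm{Var}_p(f_P)\le1/k$. Lemma 5(a), applied to the centered $f_P$ with $\lambda=k^2$ and then to $|f_P-f_Q|$, gives
$$|\mathbb E_pf_P-\mathbb E_qf_Q|\le k^{-3}+(2k^2+4)H^2(p,q)+2\,\mathbb E_p|f_P-f_Q| .$$
Here $H^2(p,q)\le M$. After $t'$, all transitions of the second observer are counted in $\Xi$, so $\mathbb E_p|f_P-f_Q|$ is also bounded by (4). Taking expectations under $P$ finishes the proof. ∎

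We now prove Lemma 3. Write $\omega=\omega(P,Q)$, and let $\pi$ be a deterministic optimal block policy for $P$. Run $\pi$ and $\pi'$ on the same trajectories, and let $\sigma$ denote either of them. Let $\mathcal H^\sigma_t$ be its record up to time $t$. Let $\mathcal G_t$ consist of all trajectories up to $t$ and the random draw of $\pi'$. Expectations without a subscript are under $P$. Discard the first timeslot of the block, and cut the rest into $k$ *segments* of length $\ell=k^2\ge\Gamma$.

### Step 1: What $\omega$ controls

Let $\Xi^\sigma$ be the sum of the one-timeslot squared Hellinger distances along the record of $\sigma$. Lemma 5(b) gives
$$\mathbb E[\Xi^\sigma\wedge1]\le6\omega .\tag{5}$$

Put $e_j(t,s)=\max_{n\le b-t}H^2(P_j^n(s,\cdot),Q_j^n(s,\cdot))$. Let $t^\sigma_{j,s}$ be the first timeslot of the block in which $\sigma$ sees chain $j$ in state $s$, or $b$ if there is none. Let $\Delta^\sigma_t$ be the squared Hellinger distance between the laws of $\mathbf C(t)$ given $\mathcal H^\sigma_t$ under $P$ and $Q$. We claim that, for every timeslot $t$ of the block,
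$$\mathbb E\,e_j(t^\sigma_{j,s},s)\lesssim\omega,\qquad \mathbb E\,e_j(t,C_j(t))\lesssim\omega,\qquad \mathbb E\,\Delta^\sigma_t\lesssim N\omega .\tag{6}$$

The policy $\sigma$ has regret at most $\Gamma$ under one of the two models. Consider a policy that follows $\sigma$ until a stopping time and then plays optimally for that model, except in at most two timeslots. By (2), its regret under that model is at most $5\Gamma$. Drawing it with probability $1/5$, and an optimal policy otherwise, gives a policy admissible in the definition of $\omega$. Its two record laws are therefore at squared Hellinger distance at most $5\omega$.

For the first bound in (6), follow $\sigma$ through $t^\sigma_{j,s}$, and observe chain $j$ again after the gap $n$ that attains $e_j$. Retain only the record up to $t^\sigma_{j,s}$ and this later observation. The conditional law of that observation is $P_j^n(s,\cdot)$ or $Q_j^n(s,\cdot)$. Data processing and Lemma 5(b) give the bound.

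For the second, follow $\sigma$ through $t-1$, observe chain $j$ at time $t$, and observe it again after the maximizing gap. The first of these two observations also bounds the expected squared distance between the predictions of $C_j(t)$ from $\mathcal H^\sigma_{t-1}$. Given $\mathcal H^\sigma_t$, each chain is either known or has this predicted law. Summing over the independent chains gives the third bound.

### Step 2: The two policies earn nearly the same reward

Fix a segment $(a,a']$. Let $d$ be the expected loss of $\pi'$ on it under $P$. These losses sum to at most $\mathrm{Reg}_P(\pi')$, and $\pi$ has zero loss. For $t\in[a,a']$, define
$$c^\sigma_t=U^P_{t,a'}(\mathbf C(t))-\mathbb E[G^\sigma_{t,a'}\mid\mathcal G_t]\ge0 .$$
Omitting the state arguments of $U$, Lemma 1, (1) and (2) give
$$\mathbb EU^P_{t,a'}+\mathbb EU^P_{a',b}-2\Gamma\le\mathbb EW^P_{t,b}(h^\sigma_t)\le d+\mathbb EG^\sigma_{t,a'}+\mathbb EU^P_{a',b}.$$
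Hence $\mathbb Ec^\sigma_t\le2\Gamma+d$.

The reward difference in timeslot $t$ is $\mathcal G_t$-measurable and lies in $[-1,1]$. The later differences in the segment have total conditional mean $c^{\pi'}_t-c^\pi_t$. Expanding the square yields
$$\mathbb E\big(G^\pi_{a,a'}-G^{\pi'}_{a,a'}\big)^2\le\ell+2\sum_{a<t\le a'}\mathbb E[c^\pi_t+c^{\pi'}_t]\lesssim\ell(\Gamma+d).\tag{7}$$

### Step 3: Comparison under $Q$

Let $u_t(h)=\mathbb E_Q[U^Q_{t,b}(\mathbf C(t))\mid h]-W^Q_{t,b}(h)$, which lies in $[0,\Gamma]$. For the segment $(a,a']$, put
$$F^\sigma=G^\sigma_{a,a'}+u_a(h^\sigma_a)-u_{a'}(h^\sigma_{a'}),\qquad X=F^\pi-F^{\pi'} .$$
Then $|F^\sigma|\le2\ell$, and (7) gives $\mathbb EX^2\lesssim\ell(\Gamma+d)$. The corrections telescope, so
$$\mathrm{Reg}_P(\pi')\le1+\Gamma+\sum_{\rm segments}\mathbb EX .\tag{8}$$

Let $\rho(\mathbf x)$ be the middle term of (1) for the model $Q$, and define
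$$\zeta^\sigma=\mathbb E_Q[F^\sigma\mid\mathcal G_a]-\rho(\mathbf C(a)).$$
This is a function of $\mathcal H^\sigma_a$ and $\mathbf C(a)$. By (1), $2\Gamma-\zeta^\sigma\in[0,4\ell]$. Substituting the definitions gives $\mathbb E_Q[\zeta^\sigma\mid\mathcal H^\sigma_a]=-g^\sigma$, where $g^\sigma\in[0,2\ell]$ is the loss (2) of $\sigma$ on the segment under $Q$.

Apply Lemma 5(a) to $2\Gamma-\zeta^\sigma$, conditionally on $\mathcal H^\sigma_a$, with $\lambda=4\ell k$ and the second moment taken under $Q$. With (6), this gives
$$|\mathbb E\zeta^\sigma+\mathbb Eg^\sigma|\le\frac{2\Gamma+\mathbb Eg^\sigma}{k}+O(Nk^3\omega).$$
Since $g^\pi\ge0$, it follows that
$$\mathbb E\big[\mathbb E_Q[X\mid\mathcal G_a]\big]=\mathbb E[\zeta^\pi-\zeta^{\pi'}]\le2\,\mathbb Eg^{\pi'}+\frac{4\Gamma}k+O(Nk^3\omega).$$
The sum of $g^{\pi'}$ over the segments is a function of the record of $\pi'$. It lies in $[0,2k^3]$ and has $Q$-mean at most $\Gamma$. By Lemma 5(a), its $P$-mean is at most $2\Gamma+4k^3\omega$. Therefore
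$$\sum_{\rm segments}\mathbb E\big[\mathbb E_Q[X\mid\mathcal G_a]\big]\lesssim\Gamma+Nk^4\omega .\tag{9}$$

### Step 4: Replacing $Q$ by $P$

Condition on $\mathcal G_a$ and change the transition matrices within the segment one chain at a time. Let $\phi_j$ be the difference between the means of $X$ under $P_j$ and $Q_j$, with the trajectories of all other chains fixed. Then $\mathbb E_P[X\mid\mathcal G_a]-\mathbb E_Q[X\mid\mathcal G_a]$ is the sum over $j$ of the mean of $\phi_j$ under a mixed law, in which chains $i<j$ follow $Q_i$ and chains $i>j$ follow $P_i$.

By Lemma 5(b) and the second bound in (6), the expected squared Hellinger distance from each mixed law to the law under $P$ is $O(N\ell\omega)$. Since $|\phi_j|\le8\ell$, Lemma 5(a) gives
$$\mathbb E\big|\mathbb E_P[X\mid\mathcal G_a]-\mathbb E_Q[X\mid\mathcal G_a]\big|\lesssim N^2\ell^2\omega+\sum_{j=0}^N\mathbb E|\phi_j| .\tag{10}$$

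Once $\mathcal G_a$ and the other trajectories are fixed, $\pi$ and $\pi'$ are two observers of chain $j$ in the sense of Lemma 6. Apply that lemma to $F^\pi/(2\ell)$ and $F^{\pi'}/(2\ell)$, and call its two random quantities $\Xi_j$ and $M_j$. Since $e_j$ is nonincreasing in time,
$$M_j\le e_j(a,C_j(a))+\sum_{\sigma,s}e_j(t^\sigma_{j,s},s),$$
so $\mathbb EM_j\lesssim S\omega$ by (6). Using $\mathbb EX^2\lesssim\ell(\Gamma+d)$, we obtain
$$\mathbb E|\phi_j|\lesssim\frac{\Gamma+d}k+Sk^4\omega+k^2\,\mathbb E[(k^3\Xi_j)\wedge1].\tag{11}$$

For fixed $j$, the quantities $\Xi_j$ of the $k$ segments sum to at most $\Xi^\pi+\Xi^{\pi'}$. Hence
$$\sum_{\rm segments}\big((k^3\Xi_j)\wedge1\big)\le k^3\big((\Xi^\pi+\Xi^{\pi'})\wedge1\big),$$
whose mean is $O(k^3\omega)$ by (5). Combining (8)–(11) gives
$$\mathrm{Reg}_P(\pi')\lesssim N\Gamma+\frac Nk\,\mathrm{Reg}_P(\pi')+N(N+S)k^5\omega .$$
Since $k\ge k_0N$, the middle term is absorbed into the left side when $k_0$ is large. ∎

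## Appendix E: Proof of Lemma 4

Observations can be separated by any gap up to $T$. We first show that the dependence on the gap has low dimension, uniformly over all chains.

**Lemma 7.** Let $T\ge\max\{S,8\}$. There are $d\lesssim S^4\log^2T$ and vectors $\varphi(1),\dots,\varphi(T)\in\mathbb R^d$ of norm at most $1$ with the following property. For every $S\times S$ stochastic matrix $P$ and all states $s,y$, some $w$ with $\|w\|\le2\sqrt T$ satisfies
$$|P^n(s,y)-\langle w,\varphi(n)\rangle|\le T^{-2}\quad\text{for all }n\in[T].$$

*Proof.* By adding states, assume $S\ge3$. The Dmitriev–Dynkin inequality [16], [17] states that every eigenvalue $\lambda$ of an $S\times S$ stochastic matrix satisfies
$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/S)\le1 .$$
Let $\lambda\neq0$ be an eigenvalue of $P$, with $|\lambda|=e^{-a}$. By Dirichlet's approximation theorem, some $q\in[2S]$ satisfies $\vartheta:=|\arg\lambda^q|\le\pi/S$. Applying the inequality to $P^q$ gives
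$$qa\ge\log\frac{\cos(\pi/S-\vartheta)}{\cos(\pi/S)}\ge\frac\vartheta S .$$
The last step holds because the logarithm is concave in $\vartheta$, vanishes at $0$, and is at least $\pi^2/(2S^2)$ at $\pi/S$. Thus $\lambda=\xi e^{-a+\mathrm ib}$, where $\xi$ is a root of unity of order at most $2S$ and $|b|\le Sa$.

Integrate over the boundary of the union of the discs of radius $1/T$ around the eigenvalues:
$$P^n(s,y)=\frac1{2\pi\mathrm i}\oint z^n\,(zI-P)^{-1}(s,y)\,dz .$$
On this contour, $|\det(zI-P)|\ge T^{-S}$ and all cofactors have modulus at most $3^S$. So $P^n(s,y)$ is an integral of $z^n$ against a complex measure of total variation at most $(3T)^S$. It suffices to approximate every such sequence $z^n$ within $2^{-J}$, for a suitable $J=O(S\log T)$, in one common linear space.

If $|z|\le1/2$, the first $J$ coordinate vectors suffice. Otherwise $z=\lambda e^\zeta$ for an eigenvalue $\lambda$ and some $|\zeta|\le4/T$. Then $z^n=\xi^nf(n)$, where $f(x)=e^{(-a+\mathrm ib+\zeta)x}$. For $1\le n_0\le T$, the bound $|b|\le Sa$ gives $|f|\le e^8$ on the complex disc $|x-n_0|\le n_0/(2S)$. By Cauchy's estimates, a Taylor polynomial of degree $J+13$ approximates $f$ within $2^{-J}$ on $[n_0,n_0(1+1/(4S))]$.

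We need $O(S\log T)$ such intervals to partition $[T]$, and there are $O(S^2)$ roots $\xi$. The real and imaginary parts of these piecewise functions, with the coordinate vectors above, span a space of dimension $O(S^4\log^2T)$. Take $\varphi(n)$ to be row $n$ of a matrix whose columns form an orthonormal basis of this space. The norm bounds follow from orthonormality. ∎

*The confidence sets.* Treat the two observations of a timeslot as consecutive steps. Let $\Lambda(Q)$ be the running likelihood ratio of $Q$ to $P$, and let $\Xi(Q)$ be the running sum of the one-step squared Hellinger distances. Both $\Lambda(Q)$ and $\sqrt{\Lambda(Q)}\,e^{\Xi(Q)/2}$ are nonnegative supermartingales. By Ville's inequality, with probability at least $1-1/T$ both stay below $e^\beta$ for every $Q\in\mathcal C_1$.

Call this event $\mathcal E$. On $\mathcal E$, the model $P$ is never removed. At the start of block $m$, every $Q\in\mathcal C_m$ therefore has $\Lambda(Q)\ge e^{-\beta}$, and hence
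$$\Xi(Q)\le3\beta .\tag{12}$$

For each observation in block $m$, take the largest one-step squared Hellinger distance from $P$ to a model in $\mathcal C_m$. Let $\bar\Xi_m$ be the sum of these over the block. The triangle inequality and Lemma 5(b) give $\mathbb E\omega_m\le144\,\mathbb E[\bar\Xi_m\wedge1]$. It suffices to bound $\sum_m(\bar\Xi_m\wedge1)$ on $\mathcal E$.

*The potential argument.* Fix a chain $i$ and states $s,y$. Consider the observations of chain $i$ whose previously observed state is $s$. For such an observation in block $m$ with gap $n$, put
$$p=P_i^n(s,y),\quad\delta=\max_{Q\in\mathcal C_m}|Q_i^n(s,y)-p|,\quad\nu=p+\delta+\frac1T,\quad x=\frac{\varphi(n)}{\sqrt\nu}.$$
For $Q\in\mathcal C_m$ and $q=Q_i^n(s,y)$, we have $\frac12(p+|q-p|)\le(\sqrt p+\sqrt q)^2\le4\nu$. Since $t^2/(p+t)$ increases in $t$, it follows that
$$\frac{(q-p)^2}{4\nu}\le(\sqrt q-\sqrt p)^2\le\frac{2\delta^2}\nu+\frac2T .\tag{13}$$

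Let $\Sigma_m=I/T+\sum xx^\top$, with the sum over these observations in earlier blocks. For $Q\in\mathcal C_m$, let $w$ be the difference of the vectors that Lemma 7 assigns to $Q_i$ and $P_i$. The confidence sets are nested, so the left inequality in (13) applies to $Q$ at every earlier observation. With (12), this gives $w^\top\Sigma_mw\lesssim\beta$. By Cauchy–Schwarz, each observation in block $m$ then satisfies
$$\delta^2/\nu\lesssim\beta\,x^\top\Sigma_m^{-1}x+T^{-3}.$$

Let $a_m$ be the sum of $x^\top\Sigma_m^{-1}x$ over block $m$. We have $\det\Sigma_{m+1}\ge(1+a_m)\det\Sigma_m$. There are at most $T$ observations, each with $\|x\|^2\le T$, so
$$\sum_m(a_m\wedge1)\le2d\log(1+T^3).$$
Now use the right inequality in (13) and sum over the $(N+1)S^2$ triples $(i,s,y)$. On $\mathcal E$,
$$\sum_m(\bar\Xi_m\wedge1)\lesssim NS^2\,\beta\,d\log T\lesssim N^2S^8\log^4T ,$$
since $\beta\lesssim NS^2\log T$. The complement of $\mathcal E$ adds at most $1$ to the expectation of this sum. ∎
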